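\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.54cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\bm}{\boldsymbol}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\ball}{\mathcal B}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bg}{{\bm\gamma}}
\newcommand{\bt}{{\bm\theta}}
\newcommand{\bxi}{{\bm\xi}}
\newcommand{\xit}{\tilde{\bm\xi}}
\newcommand{\gammat}{\tilde{\bm\gamma}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\title{Optimal Sample Complexity for Contextual Stochastic Optimization\\ using Kernel Regression}
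\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual stochastic optimization with a bounded Lipschitz loss whose conditional expectation is Lipschitz in the covariates. Wang, Hanasusanto and Ho proved a finite-sample suboptimality bound for the Nadaraya-Watson approximation, assuming a covariate density bounded from below. We determine how many samples are necessary and sufficient, for every compact feasible set and every covariate distribution. Below an explicit accuracy threshold, our upper and lower bounds differ by a universal factor, independent of all dimensions. The upper bound is attained by a triangular kernel, and the lower bound applies to all decision rules. We also find the exact leading constant in the large-entropy and high-confidence limits. Finally, we give a rule that does not know the Lipschitz constant in the covariates and pays only an additive iterated logarithm, which is unavoidable.
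\end{abstract}

\section{Introduction}
Many decisions are made after some side information has been observed but before the relevant uncertainty is resolved. They are modeled by the contextual stochastic optimization problem
\begin{equation}\label{eq:true}
\min_{\bx\in\X}\;\Big\{m(\bx,\bg)\coloneqq\EE[\ell(\bx,\xit)\,|\,\gammat=\bg]\Big\},
\end{equation}
with decision $\bx\in\RR^d$, uncertain parameters $\xit\in\RR^q$, covariates $\gammat\in\RR^p$, and observed context $\bg$. We write $\bx^\star$ for a solution of \eqref{eq:true} and $\gap(\bx)=m(\bx,\bg)-m(\bx^\star,\bg)$ for the suboptimality of $\bx$.

The objective has to be learned from independent copies $(\bxi^i,\bg^i)$, $i=1,\dots,n$, of $(\xit,\gammat)$. For a kernel $\mathcal K$ and a bandwidth $h$, the Nadaraya-Watson approximation \cite{hannah,nadaraya,watson} is
\begin{equation}\tag{$\mathcal{NW}$}\label{eq:NW}
\min_{\bx\in\X}\;\left\{\hat m_h(\bx)\coloneqq\frac{\sum_{i=1}^n\mathcal K\big((\bg-\bg^i)/h\big)\,\ell(\bx,\bxi^i)}{\sum_{i=1}^n\mathcal K\big((\bg-\bg^i)/h\big)}\right\},
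\end{equation}
where $0/0=0$. Unless stated otherwise, we use the triangular kernel $\mathcal K(\bm z)=(1-\|\bm z\|)_+$.

Wang, Hanasusanto and Ho \cite[Theorem 1 and Corollary 1]{WHH} analyze \eqref{eq:NW} with the spherical kernel. They assume that $\X$ has diameter $D$, that $\ell\in[0,1]$ is $L_x$-Lipschitz in $\bx$, that $m$ is $L_\gamma$-Lipschitz in the covariates, and that $\gammat$ has a density of at least $\underline f$. Their suboptimality bound gives a gap of at most $\epsilon$ with probability $1-\delta$ once
\begin{equation}\label{eq:old}
n\ge\frac{2^{2p+3}(p+2)^{p+2}L_\gamma^p}{p^p\,c\underline f\,\epsilon^{p+2}}\,\log\frac{\mathcal O(1)(8L_xD/\epsilon)^d}{\delta},
\end{equation}
where $c$ is the volume of the unit ball in $\RR^p$. We replace \eqref{eq:old} with a condition that needs no density and is also necessary. Halving $\epsilon$ multiplies \eqref{eq:old} by more than $2^{p+2}$. Bounds on the gap that match up to constants would therefore leave the sample size undetermined by a factor exponential in $p$, and our arguments must avoid any such loss in $\epsilon$.

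\subsection{Related Work}
Bertsimas and Kallus \cite{BK} prove that \eqref{eq:NW} is consistent, and Srivastava et al.\ \cite{srivastava} give asymptotic guarantees through moderate deviations. To our knowledge, \eqref{eq:old} is still the reference finite-sample bound for generic losses under these assumptions. Fang et al.\ \cite{fang} treat contextual data in a distributionally robust framework, again using a covering of $\X$ at a single scale. Hong, Huang and Li \cite{hong} obtain faster rates for convex problems under additional Sobolev smoothness. They also prove a lower bound of order $n^{-4/(p+4)}$ for smooth objectives, restricted to methods with nonnegative weights. Without covariates, covering bounds for sample-average approximation are classical \cite{SN}, and Cheng et al.\ \cite{cheng} give matching bounds for particular domains such as boxes. These results do not determine the sample complexity of \eqref{eq:true} for a given feasible set and covariate distribution.

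More is known about estimating one regression function. The rate $n^{-1/(p+2)}$ is optimal \cite{stone}. Weights that optimize a finite-sample bias-variance bound go back at least to Sacks and Ylvisaker \cite{sacks}. Anava and Levy \cite{anava} show that triangular weights minimize such a bound for Lipschitz functions under any design, and identity \eqref{eq:triangle} below is their calculation. Korostelev \cite{kor93,kor96} finds exact sup-norm and large-deviation constants in Gaussian regression, which are the models for our Theorem~\ref{thm:exact}.

Our proofs borrow several further ideas. Removing a logarithm by chaining is standard, and both the comparison inequality and the tree lemma that we use are Talagrand's \cite{talagrand}. Second-moment bounds for a signal hidden along a random path appear in Arias-Castro et al.\ \cite{maze}. Building a test from a least favorable pair is classical; see \cite{GJN}. Our adaptive rule is a variant of the methods of Lepski \cite{lepski} and of Goldenshluger and Nemirovski \cite{GN}, and its converse uses a mixture over scales as in Spokoiny \cite{spokoiny}.

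\subsection{Contribution}
Our results are as follows.
\begin{enumerate}
\item We characterize the minimax sample complexity of \eqref{eq:true}, up to universal constants, for each feasible set and each covariate distribution (Theorem~\ref{thm:main}). In the setting of \eqref{eq:old}, this removes the term $d\log(1/\epsilon)$ and a factor $2^p$, and it replaces $d$ with a geometric quantity that can be as small as $\log d$. The main new step is a lower bound, valid for all decision rules, in terms of the local Gaussian widths of $\X$.
\item We obtain the sample complexity up to a factor $1+o(1)$ in two limits (Theorem~\ref{thm:exact}). In particular, we find the best exponential decay rate of the failure probability and a kernel that attains it.
\item We construct a rule that needs no knowledge of $L_\gamma$, $\epsilon$, or the covariate distribution. When $L_xD\ge1$, it is optimal up to a universal factor and an added $\log\log(1/\epsilon)$ term, which no such rule can avoid (Theorem~\ref{thm:adaptive}).
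\end{enumerate}

\noindent\textbf{Notation and terminology} The norm $\|\cdot\|$ is Euclidean, $\ball(\bx,r)$ is a closed ball, and $a_+=\max\{a,0\}$. A set is $r$-separated if its points are at mutual distance at least $r$. The Gaussian width of a nonempty bounded set $\mathcal A\subset\RR^d$ is $\omega(\mathcal A)=\EE\sup_{\bx\in\mathcal A}\tilde{\bm g}^\top\bx$, where $\tilde{\bm g}$ is standard normal. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$.

\section{Finite Sample Suboptimality Bounds}\label{sec:upper}
We fix the context $\bg$ and constants $L_x,L_\gamma>0$, and we make two assumptions.
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item The set $\X\subset\RR^d$ is compact, with diameter $D>0$.\label{A1}
\item The loss $\ell:\X\times\Xi\to[0,1]$, where $\Xi\subseteq\RR^q$, is measurable and $L_x$-Lipschitz in $\bx$. For every $\bx\in\X$, the function $m(\bx,\cdot)$ is $L_\gamma$-Lipschitz.\label{A2}
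\end{enumerate}
These are the assumptions of \cite{WHH} without the density condition. Closedness of $\X$ only ensures that minimizers exist, since a Lipschitz loss extends to the closure. The distribution $\mu$ of $\gammat$ is arbitrary.

Let $\Delta=\min\{1,L_xD\}$, which bounds the difference between the losses of any two decisions. The covariate distribution enters our bounds through
\[
V(\epsilon)=\EE[w(\gammat)^2],\qquad\text{where}\quad w(\bg')=\big(\epsilon-2L_\gamma\|\bg'-\bg\|\big)_+ .
\]
The feasible set enters through $G=G(\X)$, where
\[
G(\mathcal S)=\inf\left\{\sqrt{\tfrac12\log N}+\kappa L_x\max_{k\le N}\omega(\mathcal A_k)\;:\;N\ge1,\ \mathcal S\subseteq\mathcal A_1\cup\dots\cup\mathcal A_N\right\}
\]
and the sets $\mathcal A_k$ are nonempty and bounded. Here $\kappa\ge1$ is the universal constant in Talagrand's comparison inequality \cite{talagrand}, \cite[Section 8.6]{vershynin}, which reads as follows. If a centered process $Z$ on $\mathcal A$ has continuous paths and satisfies $\EE e^{t(Z(\bx)-Z(\by))}\le e^{t^2\sigma^2\|\bx-\by\|^2/2}$ for all $t\in\RR$ and $\bx,\by\in\mathcal A$, then
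\begin{equation}\label{eq:comparison}
\EE\sup_{\bx\in\mathcal A}Z(\bx)\le\kappa\sigma\,\omega(\mathcal A).
\end{equation}

For given $\X,\mu,\bg,L_x,L_\gamma$, the \emph{minimax sample complexity} $n^\star(\epsilon,\delta)$ is the least $n$ with the following property, or $\infty$ if there is none. For every $q$ and every loss as in \ref{A2}, some decision rule achieves $\gap(\hat\bx)<\epsilon$ with probability at least $1-\delta$ under all conditional distributions that satisfy \ref{A2}. The rule may be randomized and may know everything except the conditional distribution of $\xit$ given $\gammat$.

Our main result bounds the suboptimality of \eqref{eq:NW} and shows that the bound is optimal.

\begin{theorem}\label{thm:main}
Let $\epsilon>0$ and $\delta\in(0,1)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $h=\epsilon/(2L_\gamma)$ and
\[
nV(\epsilon)\ge\Big(G+(\Delta+\epsilon)\sqrt{2\log(2/\delta)}\Big)^2,
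\]
then, with probability at least $1-\delta$, every solution $\hat\bx$ of \eqref{eq:NW} satisfies $\gap(\hat\bx)<\epsilon$.
\item If $\delta\le1/8$ and $\epsilon\le\min\{\Delta/3,\,G/(64\kappa\sqrt d)\}$, then
\[
n^\star(\epsilon,\delta)\asymp\frac{G^2+\Delta^2\log(1/\delta)}{V(\epsilon)}.
\]
\item If $\delta\le1/8$, $\epsilon\le\Delta/3$, and $\X_\epsilon$ is a maximal $(32\epsilon/L_x)$-separated subset of $\X$, then
\[
n^\star(33\epsilon,\delta)\lesssim\frac{G(\X_\epsilon)^2+\Delta^2\log(1/\delta)}{V(\epsilon)}\lesssim n^\star(\epsilon,\delta).
\]
\end{enumerate}
\end{theorem}

The threshold in (ii) does not depend on $p$, $\mu$, $L_\gamma$, or $\delta$. It is positive because $G\ge\Delta/3$: a cover has either $N\ge2$ or a single set of width at least $D/\sqrt{2\pi}$. Part (iii) handles larger $\epsilon$ at the price of a constant factor in the accuracy. We first specialize the theorem to the setting of \eqref{eq:old}.

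\begin{corollary}\label{cor:density}
Suppose that $\mu(\ball(\bg,r))\ge c\underline f r^p$ for all $r\le\epsilon/(2L_\gamma)$. Then the conclusion of Theorem~\ref{thm:main}\textup{(i)} holds whenever
\[
n\ge\frac{2^{p-1}(p+1)(p+2)L_\gamma^p}{c\underline f\,\epsilon^{p+2}}\Big(G+(\Delta+\epsilon)\sqrt{2\log(2/\delta)}\Big)^2 .
\]
Moreover, for every $\X$,
\begin{equation}\label{eq:Gbound}
G\le\min\left\{\kappa L_x\omega(\X),\ \sqrt{\tfrac d2\log(1+2L_xD)}+\kappa\sqrt d\right\}.
\end{equation}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:density}]
With $h=\epsilon/(2L_\gamma)$, Fubini's theorem gives
\[
V(\epsilon)=\epsilon^2\int_0^12(1-t)\,\mu(\ball(\bg,th))\,dt\ge\frac{2c\underline f\,\epsilon^2h^p}{(p+1)(p+2)}.
\]
For \eqref{eq:Gbound}, cover $\X$ either by itself or by at most $(1+2L_xD)^d$ balls of radius $1/L_x$. Each such ball has width at most $\sqrt d/L_x$.
\end{proof}

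The hypothesis on $\mu$ is the form in which \cite{WHH} uses its density assumption, and it follows from that assumption when the balls lie in the support. The resulting gap is of order $n^{-1/(p+2)}$ with no logarithmic factor. If $\mu$ is concentrated near a set of lower dimension, then $V(\epsilon)$ reflects this automatically.

Two examples illustrate $G$. For the probability simplex, \eqref{eq:Gbound} gives $G^2\lesssim L_x^2\log d$, whereas \eqref{eq:old} is linear in $d$. For a Euclidean ball, Urysohn's inequality (balls minimize width at a given volume) shows that any cover by $N$ sets has a member of width $\gtrsim D\sqrt d\,N^{-1/d}$. Together with \eqref{eq:Gbound}, this gives $G^2\asymp\Delta^2d\log(2+L_xD)$. For balls, part (ii) thus applies to all $\epsilon$ below a universal multiple of $\Delta$.

The upper bound rests on a deviation inequality that is uniform over the decisions.

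\begin{proposition}[Uniform Generalization Bound]\label{prop:uniform}
Let $\bu\in\RR^n_+$ depend only on $\bg^1,\dots,\bg^n$, and set
\[
Z(\bx)=\sum_{i=1}^nu_i\big(\ell(\bx,\bxi^i)-m(\bx,\bg^i)\big).
\]
Conditionally on the covariates, each of the following holds with probability at least $1-\delta$:
\begin{align}
\sup_{\bx\in\X}|Z(\bx)|&\le\|\bu\|\Big(G+\sqrt{\tfrac12\log(2/\delta)}\Big),\label{eq:abs}\\
\sup_{\bx\in\X}\big(Z(\bx^\star)-Z(\bx)\big)&\le\|\bu\|\Big(G+\Delta\sqrt{2\log(1/\delta)}\Big).\label{eq:rel}
\end{align}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
We condition on the covariates and use the bounded differences inequality \cite[Section 6.1]{BLM}. It states that if a function $Y$ of independent variables changes by at most $c_i$ when the $i$th variable changes, then for $t>0$,
\[
\EE e^{t(Y-\EE Y)}\le e^{t^2\sum_ic_i^2/8}\qquad\text{and}\qquad\PP(Y-\EE Y>t)\le e^{-2t^2/\sum_ic_i^2}.
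\]
Take a cover $\mathcal A_1,\dots,\mathcal A_N$ of $\X$. We may assume that $\mathcal A_k\subseteq\X$, and we set $Y_k=\sup_{\mathcal A_k}Z$. Since $|\ell(\bx,\bxi)-\ell(\by,\bxi)|\le L_x\|\bx-\by\|$, inequality \eqref{eq:comparison} applies with $\sigma=L_x\|\bu\|$. Hence $\EE Y_k\le\kappa L_x\|\bu\|\,\omega(\mathcal A_k)$. Each $Y_k$ has differences $c_i=u_i$, so
\[
\EE\max_k(Y_k-\EE Y_k)\le\inf_{t>0}\left\{\frac{\log N}{t}+\frac{t\|\bu\|^2}{8}\right\}=\|\bu\|\sqrt{\tfrac12\log N}.
\]
Taking the infimum over covers gives $\EE\sup_\X Z\le G\|\bu\|$, and the same holds for $-Z$. Now \eqref{eq:abs} follows from the tail bound for $\sup_\X Z$ and $\sup_\X(-Z)$ with $c_i=u_i$. The left side of \eqref{eq:rel} has mean at most $G\|\bu\|$ and differences $c_i=2\Delta u_i$, so the tail bound gives \eqref{eq:rel} as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
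Put $r_i=\|\bg^i-\bg\|$, $K_i=(1-r_i/h)_+$, and $Q(h)=\sum_iK_i^2$. When $Q(h)>0$, let $u_i=K_i/\sum_jK_j$ and $\rho=Q(h)/\sum_jK_j\in(0,1]$. Since $r_i=h(1-K_i)$ whenever $K_i>0$,
\begin{equation}\label{eq:triangle}
\sum_iu_ir_i=(1-\rho)h\qquad\text{and}\qquad\|\bu\|=\frac{\rho}{\sqrt{Q(h)}}.
\end{equation}
Write $\hat m_h=\bar m_h+Z$ with $\bar m_h(\bx)=\sum_iu_im(\bx,\bg^i)$. By \ref{A2},
\begin{equation}\label{eq:bias}
|\bar m_h(\bx)-m(\bx,\bg)|\le(1-\rho)L_\gamma h\qquad\forall\bx\in\X.
\end{equation}
Let $t=\log(2/\delta)$ and $\Lambda=G+\Delta\sqrt{2t}$. We combine $\hat m_h(\hat\bx)\le\hat m_h(\bx^\star)$ with \eqref{eq:rel}--\eqref{eq:bias}. With conditional probability at least $1-\delta/2$,
\begin{equation}\label{eq:convex}
\gap(\hat\bx)\le(1-\rho)\,2L_\gamma h+Z(\bx^\star)-Z(\hat\bx)\le(1-\rho)\,2L_\gamma h+\rho\,\frac{\Lambda}{\sqrt{Q(h)}}.
\end{equation}
For $h=\epsilon/(2L_\gamma)$, the variable $Q=Q(h)$ is a sum of independent $[0,1]$-valued terms, and $\EE Q=nV(\epsilon)/\epsilon^2$. The Chernoff bound $\PP(Q\le(1-\eta)\EE Q)\le e^{-\eta^2\EE Q/2}$ with $\eta=\sqrt{2t/\EE Q}$ shows that
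\begin{equation}\label{eq:Q}
\sqrt{Q}>\frac{\sqrt{nV(\epsilon)}}{\epsilon}-\sqrt{2\log(2/\delta)}
\end{equation}
with probability at least $1-\delta/2$. By hypothesis, the right side is at least $\Lambda/\epsilon$. On both events, \eqref{eq:convex} gives $\gap(\hat\bx)<(1-\rho)\epsilon+\rho\epsilon=\epsilon$.
\end{proof}

\section{Minimax Lower Bounds}\label{sec:lower}
We prove three lower bounds: one for the confidence term and one for each term in $G$. In Propositions~\ref{prop:two}--\ref{prop:width}, $n=n^\star(\epsilon,\delta)$ is assumed finite, $V=V(\epsilon)$, and $\hat\bx$ is the output of a rule that succeeds with $n$ samples for the loss being constructed. The covariates always have law $\mu$. We use repeatedly that $w$ is $2L_\gamma$-Lipschitz and that $0\le w\le w(\bg)=\epsilon$.

\begin{proposition}[Confidence Bound]\label{prop:two}
If $\epsilon\le\Delta/3$ and $\delta\le1/8$, then $nV\ge\Delta^2\log(1/\delta)/18$.
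\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Choose $\bx_+,\bx_-\in\X$ at distance $D$, and let $\Delta'=\min\{1,L_xD-\epsilon\}$. Then $\Delta'\ge2\Delta/3\ge2\epsilon$. On $\Xi=\{-1,1\}$, define
\[
\ell(\bx,\pm1)=\min\{\Delta',\,L_x\|\bx-\bx_\pm\|\}.
\]
Under $\PP_\pm$, let $\tilde\xi$ have conditional mean $\pm v$, where $v=w/\Delta'$. With $a=\ell(\bx,1)$ and $b=\ell(\bx,-1)$, the objectives are
\[
m_\pm(\bx,\bg')=\frac{a+b}2\pm\frac{w(\bg')}{2\Delta'}(a-b).
\]
They are $L_\gamma$-Lipschitz in $\bg'$, and $m_\pm(\bx_\pm,\bg)=(\Delta'-\epsilon)/2$.

We claim that $\max_\pm m_\pm(\bx,\bg)\ge(\Delta'+\epsilon)/2$ for every $\bx$. If $a,b<\Delta'$, then $a+b\ge L_xD\ge\Delta'+\epsilon$. If $b=\Delta'$, then $m_-(\bx,\bg)=(\Delta'+\epsilon)/2+a(1-\epsilon/\Delta')/2$, and the case $a=\Delta'$ is symmetric. So no decision has a gap below $\epsilon$ under both laws, and $\hat\bx$ yields a test between them with both error probabilities at most $\delta$.

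By the Bretagnolle-Huber inequality \cite[Chapter 2]{tsybakov}, the two errors sum to at least $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the Kullback-Leibler divergence between the laws of the sample. Since $v\le1/2$,
\[
\log\frac1{4\delta}\le\mathrm{KL}=n\,\EE\left[v\log\frac{1+v}{1-v}\right]\le n\,\EE\left[\frac{2v^2}{1-v^2}\right]\le\frac{6nV}{\Delta^2}.
\]
Finally, $\log(1/(4\delta))\ge\frac13\log(1/\delta)$ for $\delta\le1/8$.
\end{proof}

\begin{proposition}[Packing Bound]\label{prop:packing}
Let $\epsilon<1$ and $\delta\le1/4$. If $\X$ contains a $(2/L_x)$-separated set $\{\bx_1,\dots,\bx_M\}$, then
\[
\sqrt{nV}\ge(1-\epsilon^2)\Big(\sqrt{\tfrac12\log M}-1\Big).
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:packing}]
The functions $\phi_j(\bx)=(1-L_x\|\bx-\bx_j\|)_+$ are positive on disjoint sets. On $\Xi=\{-1,1\}^M$, define
\[
\ell(\bx,\bxi)=1-\sum_j\frac{1+\xi_j}2\phi_j(\bx)=1-\max_j\frac{1+\xi_j}2\phi_j(\bx).
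\]
Under $\PP_0$, the coordinates of $\xit$ are conditionally independent with mean $-w$. Under $\PP_j$, the mean of coordinate $j$ is changed to $+w$. Assumption \ref{A2} holds in each case. Under $\PP_j$ we have $m(\bx_j,\bg)=(1-\epsilon)/2$, while $m(\bx,\bg)\ge(1+\epsilon)/2$ whenever $\phi_j(\bx)=0$. The disjoint events $\mathcal E_j=\{\phi_j(\hat\bx)>0\}$ therefore satisfy $\PP_j(\mathcal E_j)\ge3/4$.

Choose $j$ with $\PP_0(\mathcal E_j)\le1/M$, and put $J=2nV/(1-\epsilon^2)^2$. The log-likelihood ratio of $\PP_j$ to $\PP_0$ is $2\sum_i\xi^i_j\artanh w(\bg^i)$. Since $\artanh w\le w/(1-\epsilon^2)$, it has mean at most $J$ and variance at most $2J$ under $\PP_j$. By Chebyshev's inequality, it exceeds $J+\sqrt{8J}$ with probability at most $1/4$. Hence
\[
\frac34\le\frac14+\frac{e^{J+\sqrt{8J}}}M .
\]
This gives $\log M\le(\sqrt J+\sqrt2)^2$, which rearranges to the claim.
\end{proof}

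A packing at one scale does not capture the Gaussian width, so the third bound uses many scales at once. A \emph{separated tree} is a finite rooted tree whose nodes are nonempty subsets of $\RR^d$, with the following properties.
\begin{itemize}
\item Leaves are single points, and each other node $A$ is the disjoint union of its $\deg(A)\ge2$ children.
\item Each child of $A$ has diameter at most $s(A)/2$, where $s(A)$ is the least distance between points in different children of $A$.
\end{itemize}
The \emph{size} of the tree is the minimum, over root-to-leaf paths, of $\sum_As(A)\sqrt{\log\deg(A)}$, summed over the non-leaf nodes of the path. For a finite set $T$, let $F(T)$ be the largest size of a separated tree whose root is contained in $T$. The next lemma and its greedy proof are due to Talagrand \cite[Chapters 2 and 3]{talagrand}. We include the proof because definitions of trees vary.

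\begin{lemma}\label{lem:tree}
Every finite nonempty set $T\subset\RR^d$ satisfies $\omega(T)\lesssim F(T)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Assume $|T|\ge2$ and let $r_j=8^{-j}\diam T$. We build nested partitions $\mathcal P_j$ of $T$, starting from $\mathcal P_0=\{T\}$. Each cell of $\mathcal P_j$ will lie within distance $r_j$ of one of its points, called its center. To split $A\in\mathcal P_j$, set $R_1=A$. As long as $R_l\neq\emptyset$, choose $\by_l\in R_l$ to maximize $F(R_l\cap\ball(\by_l,r_{j+2}))$, and put
\[
S_l=R_l\cap\ball(\by_l,r_{j+2}),\qquad A_l=R_l\cap\ball(\by_l,r_{j+1}),\qquad R_{l+1}=R_l\setminus A_l .
\]
The set $A_l$ becomes a cell of $\mathcal P_{j+1}$ with center $\by_l$ and label $l$.

The sets $S_l$ have diameter at most $2r_{j+2}$ and mutual distance at least $6r_{j+2}$. Since $F$ is monotone, $F(S_1)\ge F(S_2)\ge\cdots$. Joining optimal trees in $S_1,\dots,S_l$ under a common root gives
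\[
F(A)\ge6r_{j+2}\sqrt{\log l}+F(S_l),
\]
and for $l=1$ this holds by monotonicity. By the choice of $\by_l$, every cell $A'\in\mathcal P_{j+2}$ inside $A_l$ has $F(A')\le F(S_l)$. Let $C_j(\bx)$ be the cell of $\mathcal P_j$ containing $\bx$, and let $l_j(\bx)$ be its label. We have shown that
$6r_{j+2}\sqrt{\log l_{j+1}(\bx)}\le F(C_j(\bx))-F(C_{j+2}(\bx))$. Summing over $j$ yields
\begin{equation}\label{eq:labels}
\sum_{j\ge1}r_{j+1}\sqrt{\log l_j(\bx)}\le F(T)/3\qquad\forall\bx\in T.
\end{equation}

For $j\ge1$, give the cell $C_j(\bx)$ the weight $\nu_j(\bx)=\prod_{i=1}^j(2l_i(\bx))^{-2}$. The weights of all cells sum to at most $\sum_{j\ge1}(\pi^2/24)^j<1$. Let $\bm z_j(\bx)$ be the center of $C_j(\bx)$, so that $\|\bm z_j(\bx)-\bm z_{j-1}(\bx)\|\le r_{j-1}$. Fix $t>0$. By the Gaussian tail bound and a union bound over cells, with probability at least $1-e^{-t^2/2}$ we have, for all $j$ and $\bx$,
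\[
\tilde{\bm g}^\top\big(\bm z_j(\bx)-\bm z_{j-1}(\bx)\big)\le r_{j-1}\Big(t+\sqrt{2\log(1/\nu_j(\bx))}\Big)\le r_{j-1}\Big(t+2\sum_{i=1}^j\big(1+\sqrt{\log l_i(\bx)}\big)\Big).
\]
The center $\bm z_0$ does not depend on $\bx$, and $\bm z_j(\bx)=\bx$ for large $j$. Summing over $j$, exchanging the two sums, and using \eqref{eq:labels} gives $\max_{\bx}\tilde{\bm g}^\top(\bx-\bm z_0)\lesssim F(T)+(1+t)r_0$. Integrating over $t$ gives $\omega(T)\lesssim F(T)+r_0$. A tree with two leaves shows that $F(T)\ge r_0\sqrt{\log2}$.
\end{proof}

We now turn a tree into a hard instance. The advantage $\epsilon$ of the optimal decision is spread along a path, so thinly that even the first step of the path cannot be identified. A wrong first step forfeits all of $\epsilon$, which is why no factor exponential in $p$ is lost.

\begin{proposition}[Width Bound]\label{prop:width}
Let $\epsilon\le1/3$ and $\delta\le1/8$. If $T\subseteq\X$ is $(32\epsilon/L_x)$-separated and $\diam T\le4/L_x$, then $L_x\omega(T)\lesssim\sqrt{nV}$.
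\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
Assume $|T|\ge2$, and take a separated tree in $T$ of size $\sigma=F(T)$. Below, $B$ ranges over the nodes other than the root, and leaves are identified with points $\bt$. If $B$ has parent $A$, write $s_B=s(A)$ and $k_B=\deg(A)$. Define
\[
\lambda_B=\frac{L_xs_B}{32},\qquad\phi_B(\bx)=\min\left\{1,\Big(2-\frac{4\dist(\bx,B)}{s_B}\Big)_+\right\}.
\]
The separation of $T$ gives $\lambda_B\ge\epsilon$. If $B'$ is a child of $B$, then $s_{B'}\le\diam B\le s_B/2$. Hence the $\lambda_B$ sum to at most $1/4$ along any path, and $\phi_{B'}(\bx)>0$ implies $\phi_B(\bx)=1$. The functions of siblings are positive on disjoint sets. So at each $\bx\in\RR^d$, the nodes with $\phi_B(\bx)>0$ lie on one path, and at most one of them has $\phi_B(\bx)<1$.

\emph{The loss.} For $\xi_0\in[0,1/4]$ and $\xi_B\in\{-1,1\}$, set
\[
\ell(\bx,\bxi)=\frac12+\xi_0-\sum_B\lambda_B\xi_B\phi_B(\bx)\in[0,1].
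\]
Along any line in $\RR^d$, each $\phi_B$ is Lipschitz, and its derivative, where it exists, vanishes if $\phi_B\in\{0,1\}$. At almost every point of the line, at most one summand thus has a nonzero derivative, of magnitude at most $4\lambda_B/s_B\le L_x$. So $\ell$ is $L_x$-Lipschitz in $\bx$.

\emph{The distributions.} Going down from the root, define
\[
a_B=\min\Big\{\frac{s_B\sqrt{\log k_B}}{\sigma},\ 1-\sum_{B'\supsetneq B}a_{B'}\Big\}\ge0,\qquad b_B=\frac{a_B}{\lambda_B}.
\]
Since the tree has size $\sigma$, every leaf $\bt$ satisfies $\sum_{B\ni\bt}a_B=1$. Moreover,
\begin{equation}\label{eq:b}
\epsilon b_B\le a_B\qquad\text{and}\qquad b_B\le\frac{32\sqrt{\log k_B}}{L_x\sigma}.
\end{equation}
Under $\PP_0$, let $\tilde\xi_0=w(\gammat)/2$, and let the $\tilde\xi_B$ be conditionally independent fair signs. Under $\PP_\bt$, change the conditional mean of $\tilde\xi_B$ to $wb_B\in[0,1]$ for each $B\ni\bt$. The objective under $\PP_\bt$ is
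\[
m_\bt(\bx,\bg')=\frac12+w(\bg')\Big(\frac12-\psi_\bt(\bx)\Big),\qquad\psi_\bt=\sum_{B\ni\bt}a_B\phi_B\in[0,1].
\]
It is $L_\gamma$-Lipschitz in $\bg'$. Since $\psi_\bt(\bt)=1$, we have $\gap(\bx)=\epsilon(1-\psi_\bt(\bx))$. A gap below $\epsilon$ therefore requires $\phi_A(\bx)>0$, where $A$ is the child of the root that contains $\bt$.

Let $N\ge2$ be the degree of the root. For some child $A$ of the root, the event $\mathcal E=\{\phi_A(\hat\bx)>0\}$ satisfies
\begin{equation}\label{eq:event}
\PP_0(\mathcal E)\le1/N\qquad\text{and}\qquad\PP_\bt(\mathcal E)\ge7/8\quad\forall\bt\in A.
\end{equation}

\emph{The second moment.} The likelihood ratio of $\PP_\bt$ to $\PP_0$ is $R_\bt=\prod_i\prod_{B\ni\bt}(1+w(\bg^i)b_B\xi_B^i)$. For two leaves $\bt,\bt'$, put $\beta=\sum_{B\ni\bt,\bt'}b_B^2$. By \eqref{eq:b}, $w^2\beta\le1$. Using $e^y\le1+2y$ on $[0,1]$ and then \eqref{eq:b} again, we get
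\begin{equation}\label{eq:second}
\EE_0[R_\bt R_{\bt'}]=\Big(\EE\prod_{B\ni\bt,\bt'}\big(1+w(\gammat)^2b_B^2\big)\Big)^n\le e^{2nV\beta}\le\prod_{B\ni\bt,\bt'}k_B^{\eta},\qquad\eta\coloneqq\frac{2048\,nV}{L_x^2\sigma^2}.
\end{equation}
Suppose that $\eta\le1/5$. Draw $\bt$ and $\bt'$ independently, each by starting at $A$ and moving to a uniformly random child until a leaf is reached. Let $U$ be the probability that such a descent visits the smallest node containing both $\bt$ and $\bt'$. The last product in \eqref{eq:second} then equals $N^\eta U^{-\eta}$.

Given $\bt$, the event $\{U\le t\}$ requires $\bt'$ to lie in the largest node on the path to $\bt$ whose visiting probability is at most $t$. Thus $\PP(U\le t)\le t$, which implies $\EE U^{-\eta}\le1/(1-\eta)$. Let $\bar R$ be the average of $R_\bt$ over the descent. By \eqref{eq:event} and the Cauchy-Schwarz inequality,
\[
\Big(\frac78\Big)^2\le\PP_0(\mathcal E)\,\EE_0[\bar R^2]\le\frac{N^{\eta-1}}{1-\eta}\le\frac54\cdot2^{-4/5}<\frac34 ,
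\]
which is false. Hence $\eta>1/5$, so $L_x\sigma\lesssim\sqrt{nV}$. The claim follows from Lemma~\ref{lem:tree}.
\end{proof}

The three bounds combine to give the rest of the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)} and \textup{(iii)}]
We begin with the lower bound in (iii), where we may assume that $n=n^\star(\epsilon,\delta)$ is finite. Let $\{\bx_1,\dots,\bx_M\}$ be a maximal $(2/L_x)$-separated subset of $\X_\epsilon$. The sets $T_k=\X_\epsilon\cap\ball(\bx_k,2/L_x)$ cover $\X_\epsilon$, so
\[
G(\X_\epsilon)\le\sqrt{\tfrac12\log M}+\kappa L_x\max_k\omega(T_k).
\]
The second term is $\lesssim\sqrt{nV}$ by Proposition~\ref{prop:width}. The first term vanishes if $M=1$. If $M\ge2$, then $\Delta=1$, and Proposition~\ref{prop:two} gives $\sqrt{nV}\ge1/3$. Proposition~\ref{prop:packing} then bounds the first term by $1+\frac98\sqrt{nV}\lesssim\sqrt{nV}$. Adding Proposition~\ref{prop:two}, we obtain $G(\X_\epsilon)^2+\Delta^2\log(1/\delta)\lesssim nV$.

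For the upper bound in (iii), apply part (i) with feasible set $\X_\epsilon$; no data are needed if this set is a single point. Restricting the decisions to $\X_\epsilon$ raises the optimal value by at most $32\epsilon$. Rounding the sample size up costs only a constant factor, because $V\le\epsilon^2\le\Delta^2$.

The upper bound in (ii) follows from (i) in the same way. For the lower bound, enlarge each set in a cover of $\X_\epsilon$ by a ball of radius $32\epsilon/L_x$. The enlarged sets cover $\X$, and each width grows by at most $32\epsilon\sqrt d/L_x$. Thus $G\le G(\X_\epsilon)+32\kappa\epsilon\sqrt d\le G(\X_\epsilon)+G/2$, and (iii) applies.
\end{proof}

\section{Exact Leading Constants}\label{sec:exact}
In two limits, the universal factor in Theorem~\ref{thm:main} can be identified.

\begin{theorem}\label{thm:exact}
Assume that $V(\epsilon)>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
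\item Fix $\delta\le1/4$ and a set $\X$ with nonempty interior. As $L_x\to\infty$ and $\epsilon\to0$,
\[
n^\star(\epsilon,\delta)=(1+o(1))\,\frac{d\log L_x}{2V(\epsilon)},
\]
uniformly in $p$, $\mu$, $\bg$, and $L_\gamma$. This is attained by \eqref{eq:NW} with the triangular kernel.
\item Fix all parameters except $\delta$, with $\epsilon<1$ and $L_xD\ge1+\epsilon$. As $\delta\to0$,
\[
n^\star(\epsilon,\delta)=(1+o(1))\,\frac{\log(1/\delta)}{I(\epsilon)},\qquad I(\epsilon)\coloneqq-\log\EE\sqrt{1-w(\gammat)^2}.
\]
This is attained by \eqref{eq:NW} with $\mathcal K(\bm z)=\artanh\big(\epsilon(1-\|\bm z\|)_+\big)$ and $h=\epsilon/(2L_\gamma)$.
\end{enumerate}
\end{theorem}

Since $I(\epsilon)=(1+\mathcal O(\epsilon^2))V(\epsilon)/2$, part (ii) shows that the coefficient of $\log(1/\delta)$ in Theorem~\ref{thm:main}(i) is also exact as $\epsilon\to0$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
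For (i), the upper bound follows from Theorem~\ref{thm:main}(i) and \eqref{eq:Gbound}. If $\X$ contains a ball of radius $r$, a volume comparison gives a $(2/L_x)$-separated subset with at least $(rL_x/2)^d$ points. Proposition~\ref{prop:packing} then gives the lower bound.

For the upper bound in (ii), the kernel values are $u_i=\artanh w_i$, where $w_i=w(\bg^i)$. Fix $\bx$ with $\gap(\bx)\ge\epsilon$, and let $Y_i=\ell(\bx,\bxi^i)-\ell(\bx^\star,\bxi^i)\in[-1,1]$. If $w_i>0$, then \ref{A2} gives $\EE[Y_i\,|\,\bg^i]\ge w_i$. By convexity, $e^{-u_iY_i}\le\cosh u_i-Y_i\sinh u_i$, so
\[
\EE\big[e^{-u_iY_i}\,\big|\,\bg^i\big]\le\cosh u_i-w_i\sinh u_i=\sqrt{1-w_i^2}.
\]
This also holds if $w_i=0$. Therefore $\EE\exp(-\sum_iu_iY_i)\le e^{-nI(\epsilon)}$.

Take a maximal $(1/n)$-separated subset of $\{\bx\in\X:\gap(\bx)\ge\epsilon\}$. It has at most $(1+2nD)^d$ points. If $\gap(\hat\bx)\ge\epsilon$, then the point of this subset nearest to $\hat\bx$ satisfies $\sum_iu_iY_i\le(L_x/n)\sum_iu_i\le L_x\artanh\epsilon$. Markov's inequality and a union bound give
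\[
\PP(\gap(\hat\bx)\ge\epsilon)\le(1+2nD)^d\,e^{L_x\artanh\epsilon}\,e^{-nI(\epsilon)}=e^{-n(I(\epsilon)+o(1))}.
\]

For the lower bound, use the two laws from the proof of Proposition~\ref{prop:two}. Here $\Delta'=1$, and the reduction to testing only needs $\epsilon<\Delta'$. Let $f_\pm$ be the densities of one observation. By Chernoff's theorem \cite{chernoff}, the smallest sum of the two error probabilities is $e^{-n(I^\star+o(1))}$, where $I^\star=-\log\min_{s\in[0,1]}\int f_+^sf_-^{1-s}$. The integral is convex in $s$ and symmetric about $1/2$, so $I^\star=I(\epsilon)$. The two laws are mutually absolutely continuous, so $n^\star\to\infty$ as $\delta\to0$. Hence $2\delta\ge e^{-n^\star(I(\epsilon)+o(1))}$, as required.
\end{proof}

\section{Adaptive Suboptimality Bounds}\label{sec:adaptive}
The bandwidth in Theorem~\ref{thm:main} depends on $L_\gamma$, which is rarely known. We now combine several bandwidths in a way that does not inflate the bias.

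Extend the triangular weights to $h=0$ by setting $K_i=1$ if $\bg^i=\bg$ and $K_i=0$ otherwise. Then \eqref{eq:triangle} and \eqref{eq:bias} remain valid, and $Q(h)$ is continuous and nondecreasing on $[0,\infty)$ with limit $n$. For each integer $k\ge1$ with $4^k<n$, define
\[
h_k=\min\{h\ge0:Q(h)\ge4^k\},\qquad\Lambda_k=G+\sqrt{\tfrac12\log\big(4k(k+1)/\delta\big)},\qquad t_k=\Lambda_k\|\bu^k\|,
\]
where $\bu^k$ is the vector of normalized weights at bandwidth $h_k$. For each $\bx$, start from the value $1/2$ and project it successively onto the intervals
\[
\mathcal I_k(\bx)=\big[\hat m_{h_k}(\bx)-t_k,\ \hat m_{h_k}(\bx)+t_k\big],
\]
from the largest $k$ down to $k=1$. Call the result $\check m(\bx)$. This function is continuous, and we let $\check\bx$ minimize it over $\X$. The only tuning inputs are $G$ and $\delta$.

\begin{theorem}\label{thm:adaptive}
Let $\delta\le1/8$.
\begin{enumerate}[label=\textup{(\roman*)}]
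\item There is a universal constant $C$ such that, for every $\epsilon\in(0,1]$ and every $L_\gamma$ for which \ref{A2} holds, $\PP(\gap(\check\bx)<\epsilon)\ge1-\delta$ whenever
\begin{equation}\label{eq:adaptive}
nV(\epsilon)\ge C\big(G^2+\log(1/\delta)+\log\log(3/\epsilon)\big).
\end{equation}
\item No rule that is independent of $\epsilon$ and $L_\gamma$ has this guarantee with the right side of \eqref{eq:adaptive} replaced by a function that is $o(\log\log(1/\epsilon))$ as $\epsilon\to0$. This holds even for two decisions and one uniformly distributed covariate.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
For (i), let $H=G^2+\log(1/\delta)+\log\log(3/\epsilon)$, and let $k$ be the least positive integer with $2^k\epsilon>4\Lambda_k$. Since $\Lambda_1>1$, we have $k\ge2$, and $y\coloneqq4^k\epsilon^2$ exceeds $16$. The minimality of $k$ and the identity $k=\log_4(y/\epsilon^2)$ give
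\[
y\le64\Lambda_{k-1}^2\lesssim G^2+\log(1/\delta)+\log k\lesssim H+\log\log y .
\]
Hence $y\lesssim H$. For large enough $C$, condition \eqref{eq:adaptive} and inequality \eqref{eq:Q} imply that $Q(\epsilon/(2L_\gamma))>4^k$ with probability at least $1-\delta/2$. On this event, $4^k<n$ and $h_1\le\dots\le h_k\le\epsilon/(2L_\gamma)$.

Next, apply \eqref{eq:abs} to each $\bu^j$ with failure probability $\delta/(2j(j+1))$. With probability at least $1-\delta/2$, we have $\bar m_{h_j}(\bx)\in\mathcal I_j(\bx)$ for all $j$ and $\bx$.

Suppose that both events occur, and fix $\bx$. Let $\mathcal J$ be the open interval of radius $\epsilon/2$ around $m(\bx,\bg)$. By \eqref{eq:triangle} and \eqref{eq:bias} at bandwidth $h_k$, every point of $\mathcal I_k(\bx)$ differs from $m(\bx,\bg)$ by at most
\[
(1-\rho)L_\gamma h_k+2t_k\le(1-\rho)\frac\epsilon2+\rho\,\frac{2\Lambda_k}{2^k}<\frac\epsilon2 .
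\]
So the value lies in $\mathcal J$ after the projection onto $\mathcal I_k(\bx)$. For $j<k$, inequality \eqref{eq:bias} gives $\bar m_{h_j}(\bx)\in\mathcal J$. The projection of a number onto $\mathcal I_j(\bx)$ lies between that number and $\bar m_{h_j}(\bx)$, so the remaining projections stay in $\mathcal J$. Thus $|\check m(\bx)-m(\bx,\bg)|<\epsilon/2$ for all $\bx$, and $\gap(\check\bx)<\epsilon$.

For (ii), let $\X=\Xi=\{-1,1\}$ and $\ell(x,\xi)=(1-x\xi)/2$. Let $\mu$ be uniform on $[0,1]$ and let the context be $0$. If $\tilde\xi$ has conditional mean $v(\cdot)$, then the worse decision has gap $|v(0)|$. Also, $V(\epsilon)=\epsilon^3/(6L_\gamma)$ for $\epsilon\le2L_\gamma$. For large $n$, put $\alpha=\frac1{100}\log\log n$ and $N=\lfloor\sqrt{\log n}\rfloor$. For $0\le k\le N$, set
\[
r_k=\alpha^{-4k},\qquad\epsilon_k=\sqrt{6\alpha/(nr_k)},\qquad L_k=\epsilon_k/r_k .
\]
Let $\PP_0$ have conditional mean $v_0\equiv\epsilon_0$. For $k\ge1$, let $\PP_k$ have conditional mean
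\[
v_k(z)=\epsilon_0-(\epsilon_0+\epsilon_k)(1-|z|/r_k)_+ .
\]
Each $\PP_k$ satisfies \ref{A2} with $L_\gamma=L_k$, and for this constant $nV(\epsilon_k)=\alpha$. Moreover, $\epsilon_k=n^{-1/2+o(1)}$ uniformly in $k$. For large $n$, a rule with the improved guarantee would therefore choose $x=1$ with probability at least $7/8$ under $\PP_0$, and with probability at most $1/8$ under each of $\PP_1,\dots,\PP_N$.

For $k,l\ge1$, the likelihood ratios $R_k$ of $\PP_k$ to $\PP_0$ satisfy
\[
\EE_0[R_kR_l]=\left(1+\frac{\EE[(v_k-v_0)(v_l-v_0)]}{1-\epsilon_0^2}\right)^n\le\exp\big(8n\epsilon_k\epsilon_l\min\{r_k,r_l\}\big)=\exp\big(48\alpha^{1-2|k-l|}\big).
\]
Their average has mean one and second moment at most $e^{48\alpha}/N+e^{48/\alpha}$, which tends to one. The uniform mixture of $\PP_1,\dots,\PP_N$ thus has vanishing total variation distance from $\PP_0$. This contradicts the previous paragraph.
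\end{proof}

\section{Concluding Remarks}
Under the Lipschitz assumptions of \cite{WHH}, the sample complexity of contextual stochastic optimization is a ratio of two quantities. The numerator depends on the feasible set and the confidence level, and the denominator depends on the covariate mass near the observed context. Kernel regression with triangular weights attains this ratio. In the worst case, no other method can save more than a universal factor, so the curse of dimensionality can only be avoided through a more favorable covariate distribution or stronger assumptions.

Our lower bounds are worst-case over the loss, and the hard losses are nonconvex in general. A particular loss may need fewer samples. Two questions remain open: the exact leading constant when $G^2$ and $\Delta^2\log(1/\delta)$ are comparable, and a characterization without the factor $33$ for accuracies above the threshold in Theorem~\ref{thm:main}(ii).

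\end{document}
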